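# A Short Smoothed Analysis of the Squared Euclidean Maximum-Cut Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Etscheid and Röglin proved that the FLIP algorithm for the Maximum-Cut Problem has polynomial smoothed running time if the edge weights are squared distances between Gaussian-perturbed points in constant dimension $d$. We give a short, self-contained proof of this theorem, with the bound $2^{O(d)}n^7(n^2+\sigma^{-4})$ for $n$ points and standard deviation $\sigma$. The idea is to use the randomness of a point in the step *after* its first move. The only anti-concentration estimate then needed is the area of an annulus, and there are no condition numbers and no degenerate cases. In a separate section we reuse the main lemma to obtain a bound that is polynomial in $d$ as well.

## 1 Introduction

Local search is a standard way of clustering data, and worst-case bounds say little about its speed in practice. Smoothed analysis often explains this speed, but the proofs tend to be intricate when the noise is applied to points, because the distances between the points are then dependent. We show that for one basic clustering problem a short argument suffices.

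Let $x_1,\dots,x_n\in\mathbb R^d$, and give the edge $\{v,w\}$ of the complete graph on $\{1,\dots,n\}$ the weight $\|x_v-x_w\|^2$. The Maximum-Cut Problem asks for a partition of the vertices into two sides that maximizes the total weight of the edges between them. A *step* of the FLIP algorithm moves one vertex to the other side and strictly increases this weight. The increase is the *improvement* of the step. Let $T$ be the largest possible number of consecutive steps, over all initial cuts and all pivot rules.

In the smoothed model, the $x_v$ are independent Gaussian vectors with covariance matrix $\sigma^2 I$ and with means in $[0,1]^d$. The *smoothed number of steps* is the supremum of $\mathbf E[T]$ over all choices of the means. Etscheid and Röglin [6] showed that for constant $d\ge2$ it is at most a polynomial in $n$ and $1/\sigma$ of degree $O(d)$. We prove their theorem in the following form, in which the degree does not depend on $d$.

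**Theorem 1.** *For all $d\ge2$ and $\sigma>0$, the smoothed number of steps of FLIP on $n$ points with squared Euclidean distances is at most $2^{O(d)}\cdot n^7(n^2+\sigma^{-4})$.*

The complete proof is in Sections 3–5 and uses nothing beyond elementary probability. With an additional argument, its main lemma also removes the exponential dependence on the dimension. To our knowledge this consequence is new.

**Theorem 2.** *For $d\ge 2$, the smoothed number of steps is at most a fixed polynomial in $n$, $d$, and $1/\sigma$.*

Theorem 2 is proved in Section 6, which is not needed for Theorem 1.

### 1.1 Related Work

Smoothed analysis is due to Spielman and Teng [10]. FLIP needs exponentially many steps in the worst case [9], even for squared Euclidean distances if the dimension is unbounded [7]. For independently perturbed edge weights, its smoothed running time is polynomial on graphs of logarithmic degree [3] and on complete graphs [1], and it is at most quasi-polynomial on all graphs [5, 2].

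The proof of Etscheid and Röglin [6] considers sequences in which $\Theta(d)$ different vertices move, and it exploits that the other vertices act on these through only $O(d)$ parameters. We keep both ideas. Their proof then has two phases. The first recovers the parameters from a random linear system. It relies on a bound on the condition number of Gaussian matrices and is repeated nine times. The second shows that further steps are unlikely to have small improvements, and it needs a separate argument when a quadratic coefficient vanishes.

The closest argument to ours is the analysis of the Hartigan–Wong method for $k$-means by Manthey and van Rhijn [8], who describe their technique as related to that of [6]. They round the unknown cluster centers to a grid, take a union bound over the grid, and reveal the moving points one at a time. Angel et al. [1] similarly round the influence of the non-moving vertices. We use this scheme too. Our contribution to the proof of Theorem 1 is the choice of the steps to which it is applied.

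A bound of the form $2^{O(d)}\mathrm{poly}(n,1/\sigma)$ is suggested as a possible improvement in [6]. It is quoted in [7] as a result of Etscheid and Röglin, so we do not claim this form as new. We were not able to consult the later account in Etscheid's thesis [4], and our comparisons of proofs refer to [6] and [8].

## 2 Outline of the Analysis

Cut weights are polynomially bounded with high probability. It therefore suffices to show that every sequence in which enough different vertices move is likely to contain a step with improvement larger than $\varepsilon$.

The initial cut of such a sequence enters the improvements through one quadratic function with $d+2$ coefficients. After rounding, there are about $\varepsilon^{-(d+2)}$ candidates for this function, ignoring factors that do not depend on $\varepsilon$. We can afford a union bound over them if we find $2(d+2)$ steps that each have a small improvement with conditional probability about $\varepsilon$.

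The natural choice, made in [6] and [8], is to use the randomness of $x_v$ at the first move of $v$. The improvement of that move is a quadratic function of $x_v$. In the setting of [8] its leading coefficient is never zero. For cuts it depends on the sizes of the two sides and can vanish, and the linear part may be small at the same time. This is the reason for Lemmas 15–17 in [6].

We look at the next step instead. It moves some vertex $u\ne v$, and because $v$ has just changed sides, its improvement contains the term $\pm2\|x_u-x_v\|^2$. Once the rounded function is fixed, *this is the only term that depends on $x_v$*. A small improvement therefore forces $x_v$ into a thin spherical shell around $x_u$. This holds whatever the sizes of the sides are, and whether or not $u$ has moved before.

## 3 Preliminaries and Notation

Let $D:=d+2$ and $k:=2D$. We encode a cut as a *configuration* $s\in\{-1,1\}^n$. A *sequence* always consists of consecutive steps. It never repeats a configuration, so $T<2^n$. A sequence is *$\varepsilon$-slow* if each of its steps has improvement at most $\varepsilon$.

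Scaling does not change $T$, so we divide all points by $R:=\sqrt d\,(1+2\sigma\sqrt n)$. From now on $x_1,\dots,x_n$ are the scaled points. They are independent Gaussians with standard deviation $\tau:=\sigma/R<1$. Let $\mathcal B$ be the event that they all lie in the unit ball.

**Lemma 3.** *We have $\mathbf{Pr}[\neg\mathcal B]\le d\,2^{-n}$. If $\mathcal B$ holds, then every cut has weight in $[0,n^2]$.*

*Proof.* If $\mathcal B$ fails, then one of the $nd$ coordinates is more than $2\sqrt n$ standard deviations from its mean. This has probability at most $2nd\,e^{-2n}\le d\,2^{-n}$. If $\mathcal B$ holds, then a cut consists of at most $n^2/4$ edges of weight at most $4$. □

The next estimate is standard.

**Lemma 4.** *For every vertex $v$, every fixed $y\in\mathbb R^d$, and every interval $J$ of length $2\varepsilon$, we have $\mathbf{Pr}\big[\|x_v-y\|^2\in J\big]\le\varepsilon/\tau^2$.*

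*Proof.* Fix all but two coordinates of $x_v$. The event confines the remaining two to a planar annulus (possibly a disk or empty) of area at most $2\pi\varepsilon$. Their joint density is at most $1/(2\pi\tau^2)$. □

For a configuration $s$, define
$$f_s(x):=\sum_{w=1}^n s_w\|x-x_w\|^2 .$$
Moving $v$ adds to the cut the edges from $v$ to its old side and removes the other edges at $v$. Hence the improvement of this move is $s_vf_s(x_v)$.

**Lemma 5.** *For $0<\varepsilon\le1$ there is a set $G$ of at most $(5Dn/\varepsilon)^D$ functions, not depending on the points, with the following property. If $\mathcal B$ holds, then for every configuration $s$ some $g\in G$ satisfies $|f_s(x_v)-g(x_v)|\le\varepsilon$ for all $v$.*

*Proof.* The function
$$f_s(x)=\Big(\sum_w s_w\Big)\|x\|^2-2\Big(\sum_w s_wx_w\Big)\cdot x+\sum_w s_w\|x_w\|^2$$
is a linear combination of $D$ fixed functions: $\|x\|^2$, the $d$ coordinates of $x$, and $1$. Each has absolute value at most $1$ on the unit ball, and under $\mathcal B$ the coefficients lie in $[-2n,2n]$. Let $G$ consist of the combinations whose coefficients are multiples of $\varepsilon/D$ in $[-2n,2n]$, and obtain $g$ by rounding each coefficient towards zero. □

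## 4 Improvement of a Block

A *block* is a sequence in which at least $2k$ different vertices move. We record only the following information about it.

**Definition 6.** *A* pattern *consists of distinct vertices $v_1,\dots,v_{2k}$ and, for every odd $i<2k$,*

- *a vertex $u_i\in\{v_1,\dots,v_{i+1}\}\setminus\{v_i\}$, and*
- *numbers $\lambda_{i1},\dots,\lambda_{ii}\in\{-2,0,2\}$ with $\lambda_{ii}\neq0$.*

Consider a block with initial configuration $s$. Let $v_1,\dots,v_{2k}$ be the first $2k$ different vertices that move, in the order of their first moves. For odd $i$, let $s^i$ be the configuration directly after the first move of $v_i$, let $u_i$ be the vertex that moves next, and let $\lambda_{ij}:=s^i_{v_j}-s_{v_j}$.

These data form a pattern. Indeed, $u_i$ has either moved before or equals $v_{i+1}$, and $u_i\ne v_i$ because no configuration repeats. Moreover, $\lambda_{ii}\ne0$ because $v_i$ has moved exactly once. Since $s^i$ and $s$ agree outside $\{v_1,\dots,v_i\}$, the improvement of this move of $u_i$ is the absolute value of
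$$f_{s^i}(x_{u_i})=f_s(x_{u_i})+\sum_{j=1}^{i}\lambda_{ij}\|x_{u_i}-x_{v_j}\|^2. \tag{1}$$

**Lemma 7.** *Fix a pattern and $\varepsilon>0$. The probability that $\mathcal B$ holds and some $\varepsilon$-slow block has this pattern is at most $(5Dn\varepsilon/\tau^4)^D$.*

*Proof.* We may assume $\varepsilon\le1$, as otherwise the bound exceeds $1$. If the event occurs, then by (1) and Lemma 5 some $g\in G$ satisfies the $k$ inequalities
$$\Big|\,g(x_{u_i})+\sum_{j=1}^{i}\lambda_{ij}\|x_{u_i}-x_{v_j}\|^2\Big|\le2\varepsilon,\qquad i=1,3,\dots,2k-1. \tag{2}$$

Fix any $g\in G$. We bound the probability of (2), without conditioning on $\mathcal B$. First reveal $x_{v_2},x_{v_4},\dots,x_{v_{2k}}$, and then reveal $x_{v_1},x_{v_3},\dots,x_{v_{2k-1}}$ in this order. Inequality $i$ involves only $x_{v_1},\dots,x_{v_{i+1}}$, and $x_{v_i}$ is the last of these points to be revealed.

Since $u_i\ne v_i$, the point $x_{v_i}$ occurs in inequality $i$ only in the summand $j=i$, whose coefficient is $\pm2$. The inequality thus confines $\|x_{u_i}-x_{v_i}\|^2$ to an interval of length $2\varepsilon$ that is determined by the points revealed earlier. Given these points, it holds with probability at most $\varepsilon/\tau^2$ by Lemma 4.

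Hence (2) has probability at most $(\varepsilon/\tau^2)^{k}$. A union bound over $G$ gives
$$(5Dn/\varepsilon)^D(\varepsilon/\tau^2)^{2D}=(5Dn\varepsilon/\tau^4)^D. \qquad\square$$

## 5 Bounding the Expected Number of Steps

*Proof (Theorem 1).* For an integer $L\ge1$, let $p_L(\varepsilon)$ be the probability that $\mathcal B$ holds and there is an $\varepsilon$-slow sequence of length $L$. If $\mathcal B$ holds and $T\ge tL$, then a longest sequence contains $t$ disjoint sequences of length $L$, and by Lemma 3 one of them is $(n^2/t)$-slow. Since $T<2^n$, the event $\neg\mathcal B$ contributes at most $d$ to $\mathbf E[T]$. Therefore
$$\mathbf E[T]\le d+L+L\sum_{t=1}^{2^n}p_L(n^2/t). \tag{3}$$

Take $L:=2^{2k}$. Every sequence of this length is a block, because moves of fewer than $2k$ vertices reach fewer than $L$ configurations. The number of patterns is at most $n^{2k}(2k\cdot3^{2k})^k\le(18^{2k}n^4)^D$. Lemma 7 and a union bound give
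$$p_L(\varepsilon)\le(A\varepsilon)^D,\qquad\text{where } A:=5D\cdot18^{2k}\,n^5/\tau^4 .$$
As $D\ge2$, the sum in (3) is at most $\int_0^\infty\min\{1,(An^2/t)^2\}\,\mathrm dt=2An^2$. Thus $\mathbf E[T]\le2^{O(d)}n^7/\tau^4$, and the theorem follows from $1/\tau=\sqrt d\,(1/\sigma+2\sqrt n)$. □

## 6 Extension to Unbounded Dimension

We now turn to Theorem 2. The factor $2^{O(d)}$ arose because blocks can be long. We will apply Lemma 7 only to blocks of length $O(d)$, and treat sequences with many repeated vertices separately.

The *move list* of a sequence specifies the vertex and the direction of each step. There are at most $(2n)^\ell$ move lists of length $\ell$. An *arc* is a pair of successive moves of the same vertex $v$. If these start from the configurations $s$ and $s'$, then their improvements add up to
$$s_v\sum_{w\ne v}(s_w-s'_w)\|x_v-x_w\|^2. \tag{4}$$
As observed in [5], the coefficients depend only on the move list. They form an integer vector indexed by the edges, which is nonzero because (4) is positive. The *rank* of a move list is the rank of the vectors of its arcs.

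The following lemma and its proof are adapted from Angel et al. [1, Lemma 3.1 and Corollary 4.3].

**Lemma 8.** *Suppose that a nonempty sequence has at least twice as many steps as moving vertices. Then, for some $\ell\ge1$, it contains a sequence of length $\ell$ whose move list has rank at least $\ell/8$.*

*Proof.* Pass to a shortest contiguous part that still satisfies the hypothesis. If it moves $m$ vertices, then its length is $\ell=2m$, since otherwise the last step could be dropped. Let $m_1$ vertices move exactly once, call them singletons, and let $m_2:=m-m_1$. It suffices to show that the rank is at least $m_2/2$ and at least $m_1/2$.

Choose one arc for each of the $m_2$ repeated vertices. Every edge occurs in at most two of their vectors. Repeatedly select a remaining vector and an edge occurring in it, and discard the other remaining vector containing that edge, if there is one. This selects at least $m_2/2$ vectors. Each contains an edge that no later one contains, so they are linearly independent.

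Now let $m_1\ge1$. Deleting the moves of the singletons splits the sequence into shorter pieces. By minimality, each piece moves at least half as many vertices as it has steps. Summed over the pieces, the number of moving vertices is thus at least $(2m-m_1)/2=m_2+m_1/2$. A vertex that moves in $b$ pieces has $b-1$ arcs that enclose the move of a singleton, so there are at least $m_1/2$ such arcs. If an arc of $v$ encloses the move of a singleton $w$, then the edge $\{v,w\}$ occurs in the vector of this arc and of no other. These vectors are therefore linearly independent. □

In high dimension, a few combinations of edge weights have a bounded joint density, even though the weights are dependent.

**Lemma 9.** *Let $1\le r\le d/4$, and let $Y_1,\dots,Y_r$ be linear combinations of the edge weights with linearly independent integer coefficient vectors. Then $Y=(Y_1,\dots,Y_r)$ has density at most $(4\tau^2)^{-r}$.*

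*Proof.* For $\xi\in\mathbb R^r$, write
$$\xi\cdot Y=\sum_{v<w}c_{vw}\|x_v-x_w\|^2=\sum_{h=1}^d y_h^{\mathsf T}My_h .$$
Here $y_h\in\mathbb R^n$ lists the $h$-th coordinates of the points, and $M$ is symmetric with off-diagonal entries $-c_{vw}$. By linear independence, we can fix $r$ edges whose coefficients $c_{vw}$ form a vector $\eta=C\xi$, where $C$ is a nonsingular integer matrix. The eigenvalues $\theta_1,\dots,\theta_n$ of $M$ satisfy $\sum_a\theta_a^2=\sum_{v,w}M_{vw}^2\ge\eta_j^2$ for every $j$.

A real Gaussian $z$ with mean $\mu$ and variance $\tau^2$ satisfies
$$\big|\mathbf E\,e^{\mathrm i\theta z^2}\big|=\Big|(1-2\mathrm i\theta\tau^2)^{-1/2}\exp\Big(\frac{\mathrm i\theta\mu^2}{1-2\mathrm i\theta\tau^2}\Big)\Big|\le(1+4\tau^4\theta^2)^{-1/4}.$$
The $y_h$ are independent spherical Gaussians. Diagonalizing $M$ and using $d/4\ge r$, we obtain
$$\big|\mathbf E\,e^{\mathrm i\xi\cdot Y}\big|\le\prod_{a=1}^n(1+4\tau^4\theta_a^2)^{-d/4}\le\Big(1+4\tau^4\sum_a\theta_a^2\Big)^{-r}\le\prod_{j=1}^r\frac1{1+4\tau^4\eta_j^2}.$$
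Since $|\det C|\ge1$, the integral of the right-hand side over $\xi$ is at most $(\pi/(2\tau^2))^r$. By Fourier inversion, the density of $Y$ is at most $(2\pi)^{-r}$ times this value. □

*Proof (Theorem 2).* By Theorem 1 we may assume $d\ge4$. We bound $p_L(\varepsilon)$ for $L:=4k=8D$.

A block of length $L$ has one of at most $(2n)^{L}$ patterns, because its move list determines its pattern. By Lemma 7, the probability that $\mathcal B$ holds and such a block is $\varepsilon$-slow is at most $\big((2n)^8\cdot5Dn\varepsilon/\tau^4\big)^D$.

An $\varepsilon$-slow sequence of length $L$ that is not a block moves fewer than $L/2$ vertices. By Lemma 8 it contains a sequence of some length $\ell\le L$ and rank at least $\ell/8$. Let $r:=\lceil\ell/72\rceil$. Then $r\le d/4$, because $\ell/72\le(d+2)/9\le\lfloor d/4\rfloor$.

For each move list of length $\ell$ and rank at least $\ell/8$, fix $r$ arcs with linearly independent vectors. In an $\varepsilon$-slow sequence with this move list, their sums (4) all lie in $(0,2\varepsilon]$. By Lemma 9 this has probability at most $(\varepsilon/\tau^2)^r$. The union over these move lists has probability at most $\big((2n)^{72}\varepsilon/\tau^2\big)^r$.

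A probability that is at most $a^j$ for some $j\ge1$ is also at most $a$. Adding the bound for blocks and the bounds for $\ell=1,\dots,L$ therefore gives $p_L(\varepsilon)=O(d\,n^{72}\varepsilon/\tau^4)$. Since $\sum_{t\le2^n}1/t=O(n)$, inequality (3) yields
$$\mathbf E[T]=O(d^2n^{75}/\tau^4)=O\big(d^4n^{75}(n^2+\sigma^{-4})\big). \qquad\square$$

## 7 Concluding Remarks

The proof of Theorem 1 uses the Gaussian distribution only in Lemmas 3 and 4. It applies equally to independent points in the unit ball whose densities are at most $\phi$. The probability in Lemma 4 is then at most $2^{d-1}\pi\phi\varepsilon$, and the resulting bound is $2^{O(d)}n^7\phi^2$.

We have not optimized the exponents, and the one in Theorem 2 is surely far from tight. Lemma 9 relies on the rotational invariance of the noise. It would be interesting to know whether a bound polynomial in $d$ holds for other perturbations as well.
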